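# Active embedding search for every user: conditioning, worst-case cost, and mismatched noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider locating a user's preference point $w\in\mathbb R^d$ from paired comparisons, each chosen to bisect the current posterior across a direction of large variance. Canal, Massimino, Davenport and Rozell showed that this strategy shrinks the determinant of the posterior covariance, on average over the prior and under a correct noise model. They left open a bound on the condition number, which would turn this into a bound on error. We prove such a bound for every sequence of answers and every noise level. Without noise, it shows that every user is located to accuracy $\varepsilon$ within $d\log_2(1/\varepsilon)+O(d^2\log d)$ queries. The quadratic overhead is real: we construct $\Omega(d^2)$ exact bisections, each across a direction of maximal variance up to a constant factor, that leave 99% of the squared error in place. Finally, we show that the noise model need not be correct. For every interior user whose answers are at least $r>1/2$ times as reliable as a logistic model with constant $k$, the mean squared error is at most $(1+o(1))\,4d^2/((2r-1)k^2n)$. This constant is sharp, and at $r=1$ no strategy improves on it in the minimax sense.

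## 1 Introduction

In *pairwise search*, items and a user share a Euclidean embedding, and the user tends to prefer the closer of two items. Each comparison reports, perhaps incorrectly, which side of a hyperplane contains the user. Canal, Massimino, Davenport and Rozell [1] proposed two Bayesian rules for choosing this hyperplane. Both make it perpendicular to the principal axis of the posterior. The equiprobable rule (EPMV) positions it so that the two answers are equally likely, and the mean-cut rule (MCMV) passes it through the posterior mean.

Three things separate the guarantee in [1] from what a user of such a system needs.

1. It controls the volume of the posterior, and a posterior of small volume can be long and thin. The authors identify a bound on the condition number as the missing step.
2. It averages over users, so it allows some users to be served badly.
3. It assumes the noise law is known, although the experiments in [1] suggest that this is unnecessary.

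*The main contribution of this work is an analysis of pairwise search that holds for each individual user and does not require a correct noise model.* We first prove a deterministic bound on the condition number, which gives the optimal rate of one bit per query. We then show that an exponential condition number and a quadratic delay can both occur, even though $O(d)$ queries halve the error of the average user. Lastly, we show that under noise the posterior eventually becomes round, and we determine the exact price of assuming the wrong noise level.

## 2 Background

### 2.1 Observation model

Let $K\subset\mathbb R^d$, $d\ge2$, be a convex body with diameter $D$ and inradius $D/R$. The search starts from the uniform density $p_0$ on $K$. The unit cube used in [1] has $D=\sqrt d$ and $R=2\sqrt d$.

Query $i$ is a pair of items with bisecting hyperplane $\{x:a_i^Tx=b_i\}$, where $\|a_i\|=1$. The answer $y_i\in\{\pm1\}$ selects one side, and we write
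$$\ell_i(x)=y_i(a_i^Tx-b_i).$$
The search uses the normalized logistic model of [1]. With $f(t)=1/(1+e^{-t})$ and noise constant $k$, its posterior is
$$p_n(x)\propto \mathbf 1_K(x)\,e^{-F_n(x)},\qquad F_n(x)=-\sum_{i\le n}\ln f(k\ell_i(x)).$$
We allow $k=\infty$. In that case $F_n$ is zero on the *cell* $K\cap\{\ell_1\ge0,\dots,\ell_n\ge0\}$ and infinite elsewhere.

Let $\mu_n$ and $\Sigma_n$ be the mean and covariance of $p_n$, and put
$$\sigma_n^2=\lambda_{\max}(\Sigma_n),\qquad \kappa_n=\lambda_{\max}(\Sigma_n)/\lambda_{\min}(\Sigma_n).$$
The estimate of $w$ is $\mu_n$. We treat $p_n$ only as the state of an algorithm: $w\in K$ is a fixed point, and the answers need not follow the logistic model.

The letters $c,C$ denote positive absolute constants whose values may change from line to line. The constants $c_r,C_r$ may also depend on $r$.

### 2.2 Related work

Chumbalov et al. [2] prove convergence of a related search that keeps a Gaussian approximation to the posterior and decouples into one-dimensional searches. Nadagouda et al. [3] arrive at principal-axis queries under a different response model. Other algorithms built from binary searches have guarantees for a fixed user [4]. EPMV itself decouples on a cube if every tie is broken along a coordinate axis, but this structure is lost with other tie-breaking, other priors, or approximate queries. We know of no earlier bound on $\kappa_n$ without such structure.

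Noiseless EPMV follows one branch of a principal-direction tree. For these trees and their random-projection relatives, [5, 6] bound the *average* cell diameter, with an unspecified constant in the exponent. Keeping *all* cells well shaped is a separate question. Pach and Tardos [7] construct cutting procedures that do so in the plane, while Korotov [8] shows that longest-edge bisection can fail for tetrahedra.

Closest to our lower bound is the work of Lobel, Paes Leme and Vladu [9]. They use cones to show that centroid cuts can require quadratically many steps when an adversary picks the directions. We also use cones, but every cut must have nearly maximal variance. We achieve this by chaining the cones in the manner of Kahan's ill-conditioned triangular matrix [10].

In one dimension, the factor $1/(2r-1)$ is familiar from Robbins–Monro procedures and likelihood recursions with a misjudged slope [11, 12]. Our noisy analysis borrows the pigeonhole argument of Russo and Van Roy [13] and the log-determinant potential of linear bandits [14].

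## 3 Guarantees for query selection

A finite pool of items rarely contains the ideal pair, so we work with properties that allow approximation. Query $i$ is:

- *equiprobable* if both answers have probability $1/2$ under $p_{i-1}$ and the assumed model;
- *balanced* if both answers have probability at least $1/e$;
- *$\gamma$-wide*, for $0<\gamma\le1$, if $a_i^T\Sigma_{i-1}a_i\ge\gamma^2\sigma_{i-1}^2$.

EPMV queries are equiprobable and 1-wide. MCMV queries are 1-wide, and they are balanced because the answer is modeled as the sign of a centered log-concave variable. Ties may be broken arbitrarily. The theorems are proved in the supplementary material.

### 3.1 Conditioning of the posterior

**Theorem 3.1.** *Suppose the first $n\ge1$ queries are balanced and $\gamma$-wide. Put $N=d$ if $k=\infty$, and $N=d+n$ otherwise. Then, for every sequence of answers,*
$$\sqrt{\kappa_n}\le R^2\,(CN/\gamma)^{d+4}.$$
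*If the queries are also equiprobable, then every $w\in K$ satisfies*
$$\|w-\mu_n\|\le R\,(CN/\gamma)^{d+3}\,\bigl(1+F_n(w)\bigr)\Bigl(D\,2^{-n/d}+\frac1k\Bigr).$$
*For queries that are only balanced, this holds with $(1-1/e)^{n/d}$ in place of $2^{-n/d}$.*

Since $\operatorname{Tr}\Sigma_n\le d\,\kappa_n\det(\Sigma_n)^{1/d}$, the first bound supplies the link from volume to error requested in [1]. When $k=\infty$ it does not depend on $n$. Thus, in every dimension, repeatedly bisecting a convex body across its principal axis produces cells that never degenerate.

A single cut can worsen the shape of a cell by a constant factor, so the difficulty is to stop these losses from compounding. By Helly's theorem, a thin cell is already thin because of $d+1$ of its constraints. It therefore suffices to pay $d+1$ times, however many queries were asked.

**Corollary 3.1.** *In the noiseless setting on the unit cube, EPMV locates every user to within $\varepsilon\le1$ after*
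$$d\log_2(1/\varepsilon)+O(d^2\log d)$$
*queries. Every deterministic strategy needs at least $d\log_2(1/\varepsilon)-3$.*

*Proof.* Truthful answers give $F_n(w)=0$, so the upper bound follows from Theorem 3.1. For the lower bound, $2^n$ balls of radius $\varepsilon$ must cover the cube, and each has volume below $8\varepsilon^d$. ∎

### 3.2 The cost of the worst user

Without noise, a balanced $\gamma$-wide query moves the mean by at least $c\gamma\sigma_{i-1}$. By the law of total variance, $O(d/\gamma^2)$ such queries halve the error averaged over the prior (compare [6]). For an individual user, quadratically many can be needed.

**Theorem 3.2.** *There are absolute constants $\gamma,c,C>0$ with the following property. For all large $d$ there are a polytope $K\subset\mathbb R^d$ with $cI\preceq\Sigma_0\preceq CI$, and a sequence of $n\ge cd^2$ noiseless, equiprobable, $\gamma$-wide queries and answers, such that*
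$$\operatorname{Tr}\Sigma_n\ge0.99\operatorname{Tr}\Sigma_0\qquad\text{and}\qquad\kappa_n\ge e^{cd}.$$
*The same holds with mean cuts in place of equiprobable cuts.*

Every user in the final cell gives exactly these answers. Whatever estimator is used, one of them has squared error at least $0.99\operatorname{Tr}\Sigma_0$, although each equiprobable query gained a full bit. For this class of rules and well-conditioned priors, Theorems 3.1 and 3.2 determine the worst-case noiseless overhead ($d^2$) and the worst-case $\log\kappa_n$ ($d$) up to a factor of $\log d$.

### 3.3 Mismatched noise

Let $k<\infty$. We call the user *$r$-reliable* if, conditionally on the past and on the current query,
$$P\bigl(\ell_i(w)\ge0\bigr)\ge f\bigl(rk\,|a_i^Tw-b_i|\bigr).\tag{1}$$
Only this inequality is assumed. It permits unknown pair-dependent noise constants, Gaussian noise of small enough variance, noiseless answers, and reliability that varies with the history.

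**Theorem 3.3.** *Let $r>1/2$, let the user be $r$-reliable, and suppose $K$ contains the ball of radius $\rho$ about $w$.*

*(a) Suppose the queries are equiprobable and $\gamma$-wide. Let $0<\delta\le1/2$ and $L=\ln(n(2+kD)/\delta)$. If*
$$n\ge\frac{C_r}{\gamma^2}\Bigl(d^2L^2+\frac{d^3L^3}{k^2\rho^2}\Bigr),$$
*then with probability at least $1-\delta$,*
$$\|w-\mu_n\|^2\le \frac{C_r\,d^2L^2}{\gamma^2k^2n}.$$

*(b) Suppose the queries are chosen by EPMV. If $n\ge\bigl(d\ln(3+kD)/\min(1,k\rho)\bigr)^{C_r}$, then $\kappa_n\le1+n^{-c_r}$ with probability at least $1-n^{-2}$, and*
$$\mathbb E\|w-\mu_n\|^2\le(1+n^{-c_r})\,\frac{4d^2}{(2r-1)\,k^2n}.$$
*If the answers are exactly logistic with constant $rk$, the reverse inequality holds with $1-n^{-c_r}$.*

Under the matched model, each answer has Fisher information of trace at most $k^2/4$. The van Trees inequality [15] then shows that every strategy has worst-case error at least $(1-o(1))\,4d^2/(k^2n)$ over any fixed ball of users. So EPMV is asymptotically minimax, including the constant, and it keeps this guarantee for every user who is more reliable than assumed.

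Overestimating the user's reliability by a factor below two costs only a constant. The last statement of the theorem shows that this constant diverges as $r\downarrow1/2$.

## 4 Discussion

These results show that principal-axis queries control estimation error for each user, and they give a reason for the robustness to mismatched noise observed in [1]. Theorem 3.2 adds a caution: posterior volume can fall by a factor $2^{cd^2}$ while the error hardly moves, so the trace is a safer stopping criterion than the determinant.

Some questions remain. Theorem 3.2 uses a designed prior and a constant $\gamma<1$, and we do not know whether exact principal-axis cuts of a cube can behave as badly. A factor of $\log d$ separates our upper and lower bounds. The sample sizes in Theorem 3.3 have not been optimized, and that theorem does not cover MCMV or users on the boundary of $K$.

## A Supplementary material

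Write $\mathbb B$ for the unit ball. We use the following standard facts.

- A log-concave real variable $X$ with standard deviation $s$ has density at most $1/s$. It satisfies $P(X\ge\mathbb EX)\ge1/e$ and $P(|X-\mathbb EX|>ts)\le e^{1-t}$ [16].
- Any real variable with density at most $M$ has variance at least $1/(12M^2)$ and mean absolute value at least $1/(4M)$.
- Let $A\succ0$. A density proportional to $e^{-F}$ on a convex set, with $\nabla^2F\succeq A$, has covariance at most $A^{-1}$ (Brascamp–Lieb [17]). If its support is $\mathbb R^d$ and $0\preceq\nabla^2F\preceq A$, its covariance is at least $A^{-1}$ (Cramér–Rao).
- A convex body with centroid $\mu$ and covariance $\Sigma$ contains $\mu+\Sigma^{1/2}\mathbb B$ [18].

We also need two lemmas. The first is standard.

**Lemma A.1.** *Let $X\in\mathbb R^d$ have log-concave density proportional to $e^{-F}$, with mean $\mu$ and covariance $\Sigma$. Let $S(t)=\{F\le\min F+t\}$. Then*
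$$P(X\notin S(t))\le2^de^{-t/2},\qquad\mu\in S(2d),\qquad S(t)\subset\mu+C(d+t)\Sigma^{1/2}\mathbb B.$$

*Proof.* Normalize $\min F=F(\hat x)=0$. Integrating $e^{-F(x)/2}\le e^{-F((x+\hat x)/2)}$ gives $\mathbb Ee^{F(X)/2}\le2^d$. The first two claims follow from Markov's and Jensen's inequalities.

For the third, assume $\mu=0$ and $\Sigma=I$. Take a nonzero $x\in S(t)$, and let $u=x/\|x\|$ and $A=\{z:u^Tz\ge-2\}$. Then $P(A)\ge3/4$. Since $F((x+z)/2)\le F(z)+t/2$, the set $(x+A)/2$ has probability at least $\frac34 2^{-d}e^{-t/2}$. This set lies in $\{z:u^Tz\ge\|x\|/2-1\}$, so the one-dimensional tail bound gives $\|x\|\le C(d+t)$. ∎

**Lemma A.2.** *Let $g_0,\dots,g_n$ be concave 1-Lipschitz functions on $\mathbb R^d$. Suppose there are points $z_i$ and numbers $D_i\ge\Delta>0$ and $\theta_i\in(0,1]$ such that, whenever $j\ge i$,*
$$g_i(z_j)\ge0,\qquad\|z_j-z_i\|\le D_i,\qquad g_i(z_i)\ge\theta_iD_i.$$
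*Then some point $x$ satisfies*
$$\min_i g_i(x)\ge\Delta\min_{|I|\le d+1}\ \prod_{i\in I}\frac{\theta_i}2.$$

*Proof.* Superlevel sets of the $g_i$ are convex. By Helly's theorem it suffices to meet the bound for the functions indexed by one set $I$ with $|I|\le d+1$.

We process $I$ in decreasing order, starting from $x=z_n$ and $\tau=\Delta$. When index $i$ is reached, $x$ lies in $\operatorname{conv}\{z_j:j\ge i\}$ and every function already processed is at least $\tau$ at $x$. In particular, $g_i(x)\ge0$ and $\|x-z_i\|\le D_i$. Replace $x$ by
$$x+\frac{\tau}{2D_i}(z_i-x).$$
The point moves by at most $\tau/2$, so the processed functions remain at least $\tau/2$. By concavity, $g_i$ is now at least $\theta_i\tau/2$. Replace $\tau$ by $\theta_i\tau/2$ and continue. ∎

### A.1 Proof of Theorem 3.1

**Later posteriors stay nearby.** For $i\le j\le n$,
$$\|\mu_j-\mu_i\|+\sigma_j\le CN\sigma_i.\tag{2}$$
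If $k=\infty$, cell $j$ lies in cell $i$, which lies in $\mu_i+Cd\sigma_i\mathbb B$ by Lemma A.1. If $k<\infty$, balance gives $p_j\le e^np_i$. For any unit vector $u$, the $p_j$-probability that $|u^T(X-\mu_i)|>t\sigma_i$ is therefore at most $e^{n+1-t}$. Integrating this tail gives (2).

**Each mean lies well inside the newest constraint.** Under $p_i\le e\,p_{i-1}$, the variable $T=\ell_i(X)$ has density at most $e/(\gamma\sigma_{i-1})$. Hence $\mathbb E|T|\ge\gamma\sigma_{i-1}/11$. Its negative part has mean at most $e\sup_{t>0}te^{-kt}=1/k$. Therefore
$$\ell_i(\mu_i)\ge\gamma\sigma_{i-1}/11-2/k.\tag{3}$$

**Each mean nearly satisfies the older constraints.** The normalizer $Z_j=\int e^{-F_j}p_0$ is the product of the predictive probabilities of the answers, so $Z_j\ge e^{-j}$. By Jensen's inequality and nonnegativity of the relative entropy of $p_j$ with respect to $p_0$,
$$F_j(\mu_j)\le\mathbb E_{p_j}F_j\le-\ln Z_j\le n.$$
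Since $F_j\ge-k\ell_i$ for $i\le j$, we get
$$\ell_i(\mu_j)\ge-n/k\qquad(i\le j\le n).\tag{4}$$
For $k=\infty$, (4) says only that a cell contains its centroid.

**Applying Lemma A.2.** For $i\ge1$, take
$$g_i=\ell_i+2n/k,\qquad z_i=\mu_i,\qquad D_i=CN\sigma_{i-1},\qquad\theta_i=\frac{\gamma}{11CN}.$$
Let $g_0$ be the signed distance to $\partial K$, positive inside. Let $z_0$ be the center of a largest ball in $K$, with $D_0=D$ and $\theta_0=1/R$. By (2)–(4), the lemma applies with $\Delta=\sigma_n$. It gives a point $x$ at which every $g_i$ is at least
$$\tau:=\frac{\sigma_n}{R\,(CN/\gamma)^{d+1}}.$$

*Case 1: $\tau\ge8n/k$.* This includes $k=\infty$. The ball $x+(\tau/2)\mathbb B$ lies in $K$, and every $\ell_i$ is at least $2n/k$ on it, so $F_n\le\ln2$ there. Since $\min F_n\ge0$, Lemma A.1 gives
$$\sqrt{\lambda_{\min}(\Sigma_n)}\ge\tau/(Cd).$$
The same ball gives $Z_n\ge\frac12(\tau/2D)^d$, and so $\tau\le4DZ_n^{1/d}$.

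*Case 2: $\tau<8n/k$.* The function $F_n$ is $kn$-Lipschitz. Shrink $K$ toward the mode of $p_n$ by the factor $\min(1,1/(knD))$. On the resulting set, $F_n$ exceeds its minimum over $K$ by at most 1, and the set contains a ball of radius $\min(D,1/(kn))/R$. Since $\tau\le D$, Lemma A.1 gives
$$\sqrt{\lambda_{\min}(\Sigma_n)}\ge\tau/(CdRn^2).$$

In both cases the bound on $\kappa_n$ follows, and
$$\sigma_n\le R\,(CN/\gamma)^{d+1}\bigl(4DZ_n^{1/d}+8n/k\bigr).$$
Lemma A.1 also gives $\|w-\mu_n\|\le C(d+F_n(w))\,\sigma_n$. Finally, $Z_n=2^{-n}$ for equiprobable queries and $Z_n\le(1-1/e)^n$ for balanced ones. ∎

### A.2 Proof of Theorem 3.2

**The polytope.** Let $h=\lfloor d/C_0\rfloor$ for a large absolute constant $C_0$, and put $J=d-101h-1\ge15h$. Let $K$ be the set of points $(t,\xi,\zeta)\in[0,h]^{h+1}\times\mathbb R^{100h}\times\mathbb R^J$ with
$$\|\xi\|_\infty\le t_0/h,\qquad\|\zeta\|_\infty\le1-\frac1J\sum_{l=0}^ht_l.$$
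All queries will involve only $t$. On each cell, the density of $t$ is proportional to $t_0^{100h}(J-\sum_lt_l)_+^J$. The first factor pushes $t_0$ up, and the second pushes all the $t_l$ down more weakly.

**The queries.** There are $h$ rounds, indexed by $j=0,\dots,h-1$. Put $T_0=0$. In round $j$ we repeatedly impose
$$t_j-t_{j+1}/2\le b,$$
where $b$ is the current median of the left side, or its mean in the case of mean cuts. Before the first cut of the round we set $b=h$, which imposes nothing.

The round ends as soon as $b\le T_j$, and we then set $T_{j+1}=2(T_j-b)$. With $s_l=t_l-T_l$, the last constraint of the round reads $s_j\le s_{j+1}/2$.

We prove by induction that $0\le T_l\le4$ and that every query is wide. Fix a moment in round $j$, so that $T_j<b\le h$.

**Removing the unused coordinates.** We have $0\le s_l\le2^{l-j}h$ for $l\le j$. Hence $S:=\sum_{l\le j+1}t_l\le7h$.

Temporarily drop the upper bounds on the $h'=h-j-1$ unused coordinates $t_{j+2},\dots,t_h$. Given $t_0,\dots,t_{j+1}$, they are distributed as $J-S$ times the first $h'$ entries of a $\mathrm{Dirichlet}(1,\dots,1,J+1)$ vector. Their conditional covariance lies between $cI$ and $I$, and each has conditional mean $(J-S)/(J+h'+1)$.

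Each unused coordinate exceeds $h$ with probability at most $e^{-h}$. The support has diameter $O(d)$, so restoring the bounds changes all first and second moments by $o(1)$. We may therefore work with the following density for $t_0,\dots,t_{j+1}$:
$$q\propto t_0^{100h}(J-S)^{J+h'},\qquad\text{where}\quad1\le\frac{J+h'}{J-S}\le2.$$

**Slack coordinates.** Define
$$u_l=s_{l+1}/2-s_l\quad(l<j),\qquad v=\min(h,\,b+t_{j+1}/2)-t_j,\qquad t^*=\min(h,\,2(h-b)).$$
The change to coordinates $(u,v,t_{j+1})$ preserves volume, and
$$2^jt_0=s_j-\sum_{l<j}2^{j-l}u_l\le h.$$
The constraints become $u\ge0$, $v\ge0$, $0\le t_{j+1}\le h$ and $t_0\ge0$. All the others are implied by these. Wherever $q>0$,
$$\partial_{u_l}\ln q\le-100\cdot2^{j-l}+4\le-96\cdot2^{j-l},\qquad\partial_v\ln q\le-96.$$
Similarly, $\partial_{t_{j+1}}\ln q$ is at most $-1$ above $t^*$ and at least $46$ below it. So each of
$$96\cdot2^{j-l}u_l,\qquad96\,v,\qquad|t_{j+1}-t^*|\tag{5}$$
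is stochastically dominated by a standard exponential variable.

**All variances are bounded.** For $l\le j$, compare $t_l$ with its value at $u=0$, $v=0$, $t_{j+1}=t^*$. The difference is at most
$$2^{l-j}\Bigl(v+\tfrac12|t_{j+1}-t^*|+\sum_{l\le l'<j}2^{j-l'}u_{l'}\Bigr).$$
By (5), its $L^2$ norm is at most $C(j-l+1)2^{l-j}$. These bounds have a bounded sum. Thus the covariance of $(t_0,\dots,t_{j+1})$ and the variance of $S$ are bounded by an absolute constant. The Dirichlet description then gives $\operatorname{Cov}(t)\preceq CI$.

By sign symmetry, each coordinate of $\xi$ and $\zeta$ is uncorrelated with all other coordinates, and its variance is at most $1/3$. Hence $\sigma_i^2\le C$.

**Each query is wide.** Conditionally on $(u,t_{j+1})$, the queried quantity is a constant minus $v$. At $v=0$ and $t_{j+1}=t^*$ we have $t_j\ge h/2$. Also, by (5),
$$\mathbb E\sum_{l<j}2^{j-l}u_l\le h/96.$$
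So with probability at least $1/2$, the value of $2^jt_0$ at $v=0$ is at least $h/4$. On that event, $\partial_v\ln q\ge-C$ for $0\le v\le1$. The conditional density of $v$ is then bounded, so its variance is at least $c$. The query is therefore $\gamma$-wide for an absolute $\gamma>0$.

**Each round is long.** The slack $b-t_j+t_{j+1}/2$ is nonnegative and at most $v+|t_{j+1}-t^*|/2$. Its mean is at most 1, so its median is at most 2. Both are also at least $c$, because the slack is log-concave with variance at least $c$.

Each cut thus lowers $b$ by an amount in $[c,2]$. The round ends after finitely many cuts, and after at least $(h-4)/2$ of them, with $0\le T_{j+1}\le4$. This completes the induction. Stopping just before the last cut of the last round gives $n\ge cd^2$.

**The initial and final covariances.** Initially, $t_0$ has conditional variance at least $c$ given the other $t_l$, on average. Given $t_0$, the other $t_l$ have conditional covariance at least $cI$. The coordinates of $\xi$ and $\zeta$ also have variance at least $c$. Hence $cI\preceq\Sigma_0\preceq CI$.

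At all times $\mathbb E\sum_lt_l\le8h$. The $\zeta$ coordinates alone give
$$\operatorname{Tr}\Sigma_n\ge\frac J3\Bigl(1-\frac{8h}J\Bigr)^2,\qquad\text{while}\qquad\operatorname{Tr}\Sigma_0\le\frac J3+Ch.$$
Here $C$ does not depend on $C_0$, so the ratio exceeds $0.99$ when $C_0$ is large.

Finally, cell $n$ contains a ball of radius $\sqrt{\lambda_{\min}(\Sigma_n)}$ and has volume at most $(1-1/e)^n\operatorname{vol}K$. Since $K$ has diameter $O(d)$,
$$\sqrt{\lambda_{\min}(\Sigma_n)}\le Cd\,(1-1/e)^{n/d}.$$
As $\sigma_n\ge c$, this gives $\kappa_n\ge e^{cd}$. ∎

### A.3 Proof of Theorem 3.3(a)

Rescale space so that $k=2$. Squared distances in the original units are recovered by multiplying by $4/k^2$. In this subsection and the next, constants may depend on $r$. Put
$$m_i=a_i^Tw-b_i,\qquad G_i=\sum_{j\le i}a_ja_j^T.$$
Then
$$F_i=i\ln2+\sum_{j\le i}(\ln\cosh\ell_j-\ell_j),\qquad\nabla^2F_i=\sum_{j\le i}\operatorname{sech}^2(\ell_j)\,a_ja_j^T\preceq G_i.$$

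**The user remains plausible.** Let $\beta=(2r-1)/4$, so that $r-\beta>1/2$. Writing $m=|m_i|$, condition (1) bounds the conditional expectation
$$\mathbb E\,e^{-\beta(y_im_i-\ln\cosh m_i)}\le\frac{\cosh^\beta(m)\cosh((r-\beta)m)}{\cosh(rm)}\le e^{-\beta\,[\,m\tanh((r-\beta)m)-\ln\cosh m\,]}.$$
The second step uses convexity of $\ln\cosh$.

The expression in brackets is positive for $m>0$. Indeed, $m\tanh(m/2)-\ln\cosh m$ vanishes at zero and has derivative
$$(1-t^2)\Bigl(\operatorname{artanh}t-\frac t{1+t^2}\Bigr)>0,\qquad t=\tanh(m/2).$$
The bracket is also asymptotic to $(r-\beta-\frac12)m^2$ at zero and tends to $\ln2$ at infinity. It is therefore at least $c\min(1,m^2)$.

Let $\mathcal E_i$ be the event that
$$F_l(w)-l\ln2+c\sum_{j\le l}\min(1,m_j^2)\le\beta^{-1}\ln(1/\delta)\qquad\text{for all }l\le i.$$
The maximal inequality for nonnegative supermartingales gives $P(\mathcal E_n)\ge1-\delta$.

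Next, shrink $K$ toward the mode by the factor $1/(1+2iD)$. Since $F_i$ is $2i$-Lipschitz and $Z_i=2^{-i}$, this gives
$$\min_KF_i\ge i\ln2-1-d\ln(1+2iD).$$
Put $\Gamma=CdL$ with $C$ large, and let $S_i=\{x\in K:F_i(x)\le\min_KF_i+\Gamma\}$. On $\mathcal E_i$,
$$w\in S_i,\qquad\sum_{j\le i}\min(1,m_j^2)\le\Gamma.\tag{6}$$
By Lemma A.1, $S_i$ also contains $\mu_i$ and has posterior mass at least $1/2$. The rest of the argument is deterministic on $\mathcal E_n$.

For $|m|\le1$ and all real $t$,
$$\ln\cosh(m+t)+\ln\cosh m-2\ln\cosh(m+t/2)\ge c\min(1,t^2).$$
For $x\in S_i$ we have $F_i(x)+F_i(w)-2F_i((x+w)/2)\le2\Gamma$. By (6), at most $\Gamma$ indices have $|m_j|>1$. Hence
$$\sum_{j\le i}\min\bigl(1,(a_j^T(x-w))^2\bigr)\le C_1\Gamma\qquad(x\in S_i).\tag{7}$$

**Most queries add lasting curvature.** Call query $j$ *settled* if $|m_j|\le1$ and $|a_j^Tz|\le1$ for every $z$ satisfying
$$\|z\|\le D,\qquad\sum_{l<j}\min\bigl(1,(a_l^Tz)^2\bigr)\le C_1\Gamma.$$
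By (7), a settled query has $|\ell_j|\le2$ on $S_i$ for every $i\ge j$.

We count the unsettled queries with $|m_j|\le1$ as in [13], by placing them one at a time into $\lfloor2C_1\Gamma\rfloor+1$ bins. Each has a witness $z$ as above with $|a_j^Tz|>1$. Some bin has $\sum_{l\in\mathrm{bin}}(a_l^Tz)^2<1/2$, and we place $j$ there.

For that bin's matrix $A=I/(2D^2)+\sum_{l\in\mathrm{bin}}a_la_l^T$ we have $z^TAz\le1$, and so $a_j^TA^{-1}a_j>1$. Adding $j$ therefore at least doubles $\det A$. Each bin thus holds at most $d\log_2(1+2nD^2)$ queries, and at most $Cd^2L^2\le n/2$ queries are unsettled in total.

**The posterior becomes narrow.** Let $H_i=I/D^2+\sum a_ja_j^T$, where the sum is over settled $j\le i$. Consider the density proportional to
$$\mathbf 1_{S_i}(x)\,p_i(x)\,e^{-\|x-w\|^2/(2D^2)}.$$
By Brascamp–Lieb, its covariance is at most $CH_i^{-1}$. It is also bounded by $Cp_i$, so the one-dimensional density bounds show that its covariance is at least $c\Sigma_i$. Thus $\Sigma_i\preceq CH_i^{-1}$.

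Over at least $n/2$ settled queries, $\ln\det H_i$ grows by at most $CdL$. Some settled query $i+1\le n$ therefore has $a_{i+1}^TH_i^{-1}a_{i+1}\le CdL/n$. Since this query is $\gamma$-wide,
$$\sigma_i^2\le\frac{CdL}{\gamma^2n}.\tag{8}$$

**Narrowness forces queries in every direction.** At this time $i$, Lemma A.1 and the assumption on $n$ give $\operatorname{diam}S_i\le C\Gamma\sigma_i\le\rho/2$. So $S_i$ is at distance at least $\rho/2$ from $\partial K$.

Fix a unit vector $u$ and a line in direction $u$ that meets $S_i$. The mode of $p_i$ on this line lies in $S_i$, so $F_i$ has zero derivative along the line there. Its second derivative along the line is at most $u^TG_iu$. The conditional density on the line is therefore at most $C\max(\sqrt{u^TG_iu},\,1/\rho)$. Such lines carry at least half the mass, which gives
$$\sigma_i^2\ge c\min\Bigl(\frac1{u^TG_iu},\ \rho^2\Bigr).$$
By (8) and the assumption on $n$, the minimum cannot be $\rho^2$. Hence
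$$G_n\succeq G_i\succeq\frac{c\gamma^2n}{dL}\,I.\tag{9}$$

In particular, $\lambda_{\min}(G_n)>C_1\Gamma$. By (7), the convex set $S_n$ contains no point at distance 1 from $w$, so it lies in $w+\mathbb B$. Applying (7) once more gives
$$\|x-w\|^2\le\frac{Cd^2L^2}{\gamma^2n}\qquad(x\in S_n).\tag{10}$$
Taking $x=\mu_n$ proves (a). ∎

### A.4 Proof of Theorem 3.3(b)

Take $\gamma=1$ and $\delta=n^{-2}(2+kD)^{-2}$. The notation $\tilde O$ hides a constant times a fixed power of $dL$. By taking $C_r$ large, we may assume that $dL/\min(1,\rho)$ is below any prescribed positive power of $n$.

The proof of (a) then applies at each time $i\in[n^{1/6},n]$, giving (9) and (10) with $i$ in place of $n$. All estimates below for time $i$ hold on $\mathcal E_i$.

**The covariance is nearly $G_i^{-1}$.** Let $s=CdL/\sqrt i$, so that $S_i\subset w+s\mathbb B$ and $w+2s\mathbb B\subset K$. Define $\tilde F$ on $\mathbb R^d$ from $F_i$ by continuing each function $t\mapsto\ln\cosh(m_j+t)$ beyond $|t|=2s$ by its second-order Taylor polynomial. By (6),
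$$0\preceq G_i-\nabla^2\tilde F\preceq(2\Gamma+8is^2)I\preceq Cd^2L^2I.$$
Let $\tilde\Sigma$ be the covariance of the density proportional to $e^{-\tilde F}$. By (9), Brascamp–Lieb and Cramér–Rao, $\|\tilde\Sigma^{-1}-G_i\|\le Cd^2L^2$.

The convex functions $\tilde F$ and $F_i$ agree on a neighborhood of $S_i$. So $S_i$ is the corresponding level set of $\tilde F$ as well, and the two densities are proportional on it. By Lemma A.1, each gives its complement mass at most $2^de^{-\Gamma/2}$. Both have fourth moment about $w$ at most $C(D+d)^4$.

Cauchy–Schwarz now gives $\|\Sigma_i-\tilde\Sigma\|\le n^{-3}$, provided the constant in $\Gamma$ is large. Since $\|\tilde\Sigma^{-1}\|\le i$,
$$\|\Sigma_i^{-1}-G_i\|\le\Lambda:=Cd^2L^2.\tag{11}$$

**The posterior becomes round.** Let $B_i=G_i-(i/d)I$, which has trace zero. The next direction $a=a_{i+1}$ is a bottom eigenvector of $\Sigma_i^{-1}$. By (11), its eigenvalue $\nu$ satisfies
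$$\nu\le i/d+\Lambda,\qquad\|(G_i-\nu I)a\|\le\Lambda.$$
Thus $\nu'=\min(0,\nu-i/d)$ satisfies $\|(B_i-\nu'I)a\|\le2\Lambda$.

The map $B\mapsto\operatorname{Tr}B_+^3$ is convex and increasing, and $t_+\le|t-\nu'|$ for every real $t$. Hence
$$\operatorname{Tr}(B_{i+1})_+^3-\operatorname{Tr}(B_i)_+^3\le3\,\|(B_i+aa^T)_+\,a\|^2\le3(2\Lambda+1)^2.$$
Sum this from $\lceil n^{1/6}\rceil$. For $\sqrt n\le i\le n$, we get $\lambda_{\max}(B_i)=\tilde O(i^{1/3})$. Since $B_i$ has trace zero, also $\|B_i\|=\tilde O(i^{1/3})$. By (11),
$$\Sigma_i=\frac di\bigl(I+\tilde O(i^{-2/3})\bigr).\tag{12}$$
This proves the claim about $\kappa_n$.

**The motion of the mean.** Write $y=y_{i+1}$, $m=m_{i+1}$ and $e_i=w-\mu_i$. Let $T=a^TX-b_{i+1}$ with $X\sim p_i$. Equiprobability says that $\mathbb E\tanh T=0$.

It follows that $|\tanh\mathbb ET|\le\sigma_i$, and so $|\mathbb ET|\le2\sigma_i$. The log-concave tail bound then gives $\|T-\tanh T\|_{L^2}\le C\sigma_i^3$, which in turn gives $|\mathbb ET|\le C\sigma_i^3$. Using $p_{i+1}=(1+y\tanh T)\,p_i$ and $\Sigma_ia=\sigma_i^2a$, we obtain
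$$e_{i+1}-e_i=-y\sigma_i^2a+O(\sigma_i^4),\qquad m=a^Te_i+O(\sigma_i^3).\tag{13}$$

**A potential for the error.** Define
$$M_i=G_i-\Bigl(1-\frac1{2r}\Bigr)\frac id\,I=\frac i{2rd}\,I+B_i,\qquad V_i=e_i^TM_ie_i.$$
For $i\ge\sqrt n$, both $M_i$ and $M_{i+1}$ are positive definite. By (10), $\|e_i\|=\tilde O(i^{-1/2})$, and so
$$V_i=\frac{i\,\|e_i\|^2}{2rd}+\tilde O(i^{-2/3})=\tilde O(1).\tag{14}$$

Put $z=e_{i+1}-e_i$. By (12) and (13), $\|z\|=\tilde O(1/i)$ and $M_iz=-ya/(2r)+\tilde O(i^{-2/3})$. Therefore
$$
\begin{aligned}
V_{i+1}-V_i&=e_{i+1}^T\Bigl(aa^T-\frac{2r-1}{2rd}I\Bigr)e_{i+1}+2e_i^TM_iz+z^TM_iz\\
&=m^2-\frac{ym}r-\frac{2r-1}i\,V_i+\frac d{2ri}+\tilde O(i^{-7/6}).
\end{aligned}
$$
By (1), the conditional mean of $ym$ is at least $m\tanh(rm)=rm^2-O(m^4)$. So the first two terms have conditional mean at most $\tilde O(i^{-2})$, whichever response law satisfying (1) the user follows.

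Let $v_i=\mathbb E[V_i\mathbf 1_{\mathcal E_i}]$ and $v_*=d/(2r(2r-1))$. Since $P(\mathcal E_n^c)\le n^{-2}$ and $V_{i+1}=\tilde O(1)$ on $\mathcal E_i$, changing the indicator from one step to the next costs only $\tilde O(n^{-2})$. Thus
$$v_{i+1}-v_*\le\Bigl(1-\frac{2r-1}i\Bigr)(v_i-v_*)+\tilde O(i^{-7/6}).\tag{15}$$
Iterating from $\lceil\sqrt n\rceil$ gives
$$v_n\le v_*+\tilde O\bigl(n^{-(2r-1)/2}+n^{-1/12}\bigr).$$
The event $\mathcal E_n^c$ contributes at most $D^2\delta\le n^{-2}$ to the mean squared error. By (14),
$$\mathbb E\|e_n\|^2\le(1+n^{-c_r})\,\frac{d^2}{(2r-1)\,n}.$$

For exactly logistic answers with constant $rk$, the conditional mean of $ym$ equals $m\tanh(rm)$. Then (15) holds with equality up to its error term, which gives the reverse bound. Multiplying by $4/k^2$ restores the original units. ∎
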